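\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\GL{\mathrm{GL}^+(m)}
\def\diag{\mathrm{diag}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Convergence or Chaos in a Fixed RLC Circuit with Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with complete circuits of resistors, inductors, capacitors and ideal memristors in which every capacitor has a memristor in parallel and the inductors are lossy. Such circuits are convergent when the Brayton--Moser number $\nu$, which weighs inductors against capacitors, is at most $1$. We ask what the \emph{same} circuit can do when $\nu>1$, if one may choose only the memristor characteristics, the active resistors directly across them and the initial conditions. For a connected circuit with at least three reactive elements, and for an open and dense set of the inductances and capacitances with $\nu>1$, some choice gives an attracting set of positive topological entropy. If the imbalance occurs in a group of $m+1\ge3$ reactive elements linked through inductors, then, for a dense set of element values, return maps approximate uniformly every orientation-preserving diffeomorphism of $\R^m$ that takes the unit ball into its interior. For instance, one capacitor and $m\ge2$ fixed $RL$ branches, with distinct time constants and $\nu>1$, reproduce all these maps by means of a single scalar nonlinearity. The proofs work in the flux-charge domain and use reciprocity as the source of complex behavior.
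\end{abstract}

\section{Introduction}

An ideal memristor is defined by a static relation between flux and charge \cite{Chua}. In the flux-charge domain (FCD), a circuit of linear resistors, inductors, capacitors and memristors (RLCM circuit) therefore obeys the equations of an RLC circuit with nonlinear resistors \cite{CF}. Associative memories need such a circuit to converge to equilibrium points (EPs), while signal generators need it to oscillate or to be chaotic. In both cases one wants to know which behaviors a given network permits.

Sufficient conditions for convergence go back to the mixed potential of Brayton and Moser \cite{BM}; see also \cite{Moser,CW}. Di Marco, Forti, Pancioni, Innocenti and Tesi have recently carried this theory over to RLCM circuits \cite{Comp,Src}. Their key hypothesis is that a matrix norm $\nu$, which compares inductors with capacitors, is less than $1$. For $\nu>1$ their simulations show convergence in one case and a limit cycle in another. Since $\nu$ ignores the flux-controlled memristors and the resistors across them, it is natural to ask what these elements can do once $\nu>1$.

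General results in this direction are scarce. Chaos has been proved for particular circuits \cite{CKM}, predicted by harmonic balance \cite{GT}, and classified for some third-order oscillators by criteria checked through simulation \cite{Kur}. Design procedures obtain it by adding components to an oscillator \cite{Saito,EK}. Theorems that realize arbitrary dynamics usually adapt the linear part of the equations to the target \cite{Pol}, or allow perturbations depending on all state variables \cite{Tur}. Here the reactive elements and their couplings are fixed, and each free function depends on one scalar variable.

We consider complete circuits with lossy inductors and a memristor across every capacitor. The main contributions are the following.

(a) A group of $m+1\ge3$ reactive elements, linked through inductors and having $\nu>1$, is universal in dimension $m$, in a $C^0$ version of the sense of Turaev \cite{Tur} (Theorem~\ref{th:univ}). An arbitrarily small preliminary change of the inductances and capacitances may be needed. If the group is the whole circuit, $m$ is the full dimension of a Poincar\'e section.

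(b) A single capacitor-inductor pair with $\nu>1$ approximates every interval map, provided it is resistively coupled to another capacitor (Theorem~\ref{th:pair}).

(c) For a connected circuit with three or more reactive elements, $\nu=1$ is thus the border between convergence for all characteristics and chaos for some, apart from a nowhere dense set of element values (Corollary~\ref{cor}).

Section~\ref{s:class} describes the circuits and Sect.~\ref{s:main} states the results. Section~\ref{s:model} derives a discrete-time model, which is analyzed in Sect.~\ref{s:proofs}. Sections~\ref{s:disc}--\ref{s:concl} contain a discussion, examples and conclusions. A genericity lemma is proved in Appendix~A.

\section{Class of Circuits and SEs in the FCD}
\label{s:class}

We use the class RLCM of \cite{Src}, in which capacitor fluxes and inductor charges form a complete set of variables. With $n_C$ capacitors and $n_L$ inductors, the state equations (SEs) in the FCD read, after a translation of the variables,
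\begin{equation}\label{SE}
\begin{aligned}
C\dot\Phi&=-H_{\alpha\alpha}\Phi-H_{\alpha\beta}Q-\hat Q(\Phi)+G_0\Phi+Q_0,\\
L\dot Q&=H_{\alpha\beta}^\top\Phi-H_{\beta\beta}Q-\hat\Phi(Q)+\Phi_0 .
\end{aligned}
\end{equation}
The matrices $C,L$ are diagonal and positive, and $H_{\alpha\alpha},H_{\beta\beta}$ are symmetric. The memristor characteristics $\hat Q,\hat\Phi$ act componentwise, are $C^1$ and nondecreasing, and vanish at $0$. The diagonal matrix $G_0\ge0$ represents active resistors across the flux-controlled memristors; in \cite{Src} it is included in $H_{\alpha\alpha}$. The constants $Q_0,\Phi_0$ can be set freely through the initial voltages and currents.

\begin{assumption}\label{a1}
Every capacitor has a flux-controlled memristor in parallel.
\end{assumption}

\begin{assumption}\label{a2}
The slope of $\hat\Phi_j$ lies in a given interval $[\gamma_j^-,\gamma_j^+]\subset[0,\infty)$, which is $\{0\}$ if inductor $j$ has no memristor. The matrix $H_{\beta\beta}+\diag(\gamma^-)$ is positive definite.
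\end{assumption}

Both assumptions hold throughout. The \emph{network} consists of $C$, $L$, the blocks of $H$ and the slope intervals. A \emph{choice of characteristics} consists of $\hat Q,\hat\Phi,G_0,Q_0,\Phi_0$. We let
\begin{equation}\label{nu}
\nu=\max_{\gamma^-\le\gamma\le\gamma^+}\big\|L^{1/2}(H_{\beta\beta}+\diag(\gamma))^{-1}H_{\alpha\beta}^\top C^{-1/2}\big\|_2 .
\end{equation}
Without charge-controlled memristors, this is the number used in \cite{BM,Src}.

Join two reactive elements when the corresponding entry of $H_{\alpha\beta}$ or $H_{\beta\beta}$ is nonzero. The components of this graph are called \emph{clusters}. The network is \emph{connected} if the graph becomes connected when the entries of $H_{\alpha\alpha}$ are used as well. The matrix in (\ref{nu}) has one block for each cluster. A cluster is \emph{unbalanced} if the maximum for its block exceeds $1$.

Put $x=C^{1/2}\Phi$ and $y=L^{1/2}Q$. For linear $\hat\Phi$ and $\Phi_0=0$, the SEs become
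\begin{equation}\label{norm}
\dot x=-Gx-Ay-f(x),\qquad \dot y=A^\top x-Ry ,
\end{equation}
where $G=G^\top$, $R=R^\top>0$ and $f(x)=(f_i(x_i))$. We call $f$ \emph{admissible} if each $f_i$ is a polynomial of odd degree at least $3$ with positive leading coefficient. Every admissible $f$ comes from passive polynomial memristors, once $G_0$ is large enough. It makes all solutions bounded, because $|x|^2+|y|^2$ decreases when it is large.

\section{Main Results}
\label{s:main}

We first record the convergent side. For $\nu<1$ and linear $\hat\Phi$ it is due to \cite{BM,Src}. The proof uses their Lyapunov function, written in a form familiar from minimax optimization \cite{YKH}.

\begin{prop}\label{prop}
If $\nu\le1$, then for any choice of characteristics every bounded solution of (\ref{SE}) converges to the set of EPs.
\end{prop}

\emph{Proof.} The SEs are $\dot x=-\nabla_x\cP$, $\dot y=\nabla_y\cP$, where $\cP=U(x)+x^\top Ay-V(y)$ and $V$ is strongly convex. Let $y+e$ maximize $\cP(x,\cdot)$, with maximum $\bar\cP(x)$. Then $\dot y=R_te$, where $R_t=\int_0^1V''(y+se)\,ds$, and $\|AR_t^{-1}\|_2\le1$ by (\ref{nu}). We have
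\[
\tfrac{d}{dt}\bar\cP=(Ae-\dot x)^\top\dot x,\qquad
\tfrac{d}{dt}(2\bar\cP-\cP)=-|\dot x-Ae|^2-(|R_te|^2-|Ae|^2)\le0 .
\]
On an $\omega$-limit set, therefore, $\dot x=Ae$, $A^\top Ae=R_t^2e$, and $\bar\cP-\cP$ is constant along solutions. Also $\ddot y=(R_t-V''(y))\dot y$, and this matrix is diagonal. So each $y_j$ is monotone and bounded, which gives $\dot y\to0$ and $e\to0$. The constant $\bar\cP-\cP$ is then $0$. Hence $e\equiv0$ and the solution is an EP. \qed

\medskip
Let $B^m$ be the closed unit ball of $\R^m$.

\begin{definition}\label{def}
A network \emph{realizes} a continuous map $g:B^m\to\operatorname{int}B^m$ if the following holds for every $\eps>0$. There are a system (\ref{norm}) for this network with $f$ admissible, a hyperplane with affine coordinates $(\xi,\zeta)\in\R^m\times\R^{n_C+n_L-1-m}$, and an iterate $F=(F_\xi,F_\zeta)$ of the return map to a transversal piece of this hyperplane, such that $F$ maps $\cC=\{|\xi|\le1,\,|\zeta|\le1\}$ continuously into its interior and
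\[
|F_\xi(\xi,\zeta)-g(\xi)|<\eps\quad\text{on }\cC .
\]
\end{definition}

\begin{theorem}\label{th:univ}
Suppose a network has an unbalanced cluster with $m+1\ge3$ elements. After an arbitrarily small change of the inductances and capacitances of this cluster, made once and for all, the network realizes every smooth orientation-preserving diffeomorphism $g$ of $\R^m$ with $g(B^m)\subset\operatorname{int}B^m$.

No change is needed if the cluster has one inductor. Nor is it needed if the cluster has one capacitor and, for slopes $\gamma$ that make it unbalanced, its admittance $A(sI+R)^{-1}A^\top$ has $m$ distinct poles.
\end{theorem}

\begin{theorem}\label{th:pair}
Suppose an unbalanced cluster consists of one capacitor and one inductor, and $H_{\alpha\alpha}$ couples this capacitor to another one. Then the network realizes every continuous map $g:[-1,1]\to(-1,1)$.
\end{theorem}

\begin{corollary}\label{cor}
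Fix the matrices $H$ and the slope intervals of a connected network with $n_C+n_L\ge3$. For $(C,L)$ in an open and dense subset of $\{\nu>1\}$, there is a choice of characteristics for which all solutions of (\ref{SE}) are bounded and there is a compact attracting set of positive topological entropy.
\end{corollary}

\section{Reduction to a Discrete-Time Model}
\label{s:model}

We start from linear characteristics that sustain a harmonic oscillation. We then modify them at a small scale $\delta$, mainly near the extreme values of the oscillation.

It is enough to construct Lipschitz functions $f_i$. Indeed, by Gronwall's inequality and transversality, the conditions of Definition~\ref{def} persist under uniformly small changes of $f$ on a compact set, and there admissible functions are dense.

Fix an unbalanced cluster and linear $\hat\Phi_j$ for which its block in (\ref{nu}) has norm greater than $1$. For each capacitor outside the cluster take $f_j(x_j)=x_j/\delta^2$, and let $\delta\zeta$ collect all variables outside the cluster. For $|\zeta(0)|\le1$, these $x_j$ are $O(\delta^2)$ after a time $o(\delta)$, and $\int|x_j|dt=O(\delta^2)$ on bounded intervals. The outside inductor variables follow $e^{-Rt}$ up to $O(\delta^2)$. Thus the ball $|\zeta|\le1$ returns into its interior, and its effect on the cluster is absorbed in the error terms below.

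From now on $G,A,R$ refer to the cluster. It has $n$ capacitors and $n'$ inductors, and $m=n+n'-1$.

\subsection{The Harmonic Solution}

The largest eigenvalue of $\Gamma(\omega)=A(R^2+\omega^2I)^{-1}A^\top$ exceeds $1$ at $\omega=0$ and tends to $0$ at infinity. Hence $\Gamma(\omega)v=v$ for some $\omega>0$ and $v\ne0$. Suppose that $v$ has no zero entry; this will be checked in each case. Changing signs of the $x_i$, we may take $v>0$. Put
\[
p=(R^2+\omega^2I)^{-1}A^\top v,\qquad d_i=-\frac{(Gv+ARp)_i}{v_i},\qquad D=\diag(d_i),\qquad T=\frac\pi\omega .
\]
For $f(x)=Dx$, system (\ref{norm}) has the following matrix and periodic solution:
\[
J=\begin{pmatrix}-G-D&-A\\A^\top&-R\end{pmatrix},\qquad
z(t)=\begin{pmatrix}v\cos\omega t\\Rp\cos\omega t+\omega p\sin\omega t\end{pmatrix}.
\]
All $x_i$ are largest at $t=0$ (the \emph{top}) and smallest at $t=T$ (the \emph{bottom}).

Since $\dot z(0)=(0,\omega^2p)$, the $m$-dimensional space $Z=\R^n\times p^\perp$ is transversal to the orbit at both points. Write its elements as $\xi=(x,\eta)$ in orthonormal coordinates, and let $\Pi$ be the orthogonal projection onto it. A nearby solution of the linear system has \emph{top coordinate} $\xi$ if it passes through $z(0)+\delta\xi$, and \emph{bottom coordinate} $\xi$ if it passes through $-(z(0)+\delta\xi)$. Each coordinate determines the next one by $\xi\mapsto M\xi+O(\delta)$, where
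\[
M=-\Pi e^{JT}|_Z .
\]
The matrix $M$ is invertible and fixes $\Pi z(0)$, whose $x$-part is $v$. Let $\Lambda=\diag(I_n,-I)$. Reciprocity means that $\Lambda J$ is symmetric, and it gives
\begin{equation}\label{rec}
\Lambda M=M^\top\Lambda .
\end{equation}
As Poincar\'e section we take the points $e^{-JT/2}(z(0)+\delta\xi)$, $\xi\in Z$.

\subsection{Kicks}

A \emph{kick} is a map $\varphi(x,\eta)=(\varphi_1(x_1),\dots,\varphi_n(x_n),\eta)$ with each $\varphi_i$ continuous and nondecreasing. A \emph{slope matrix} is a linear kick $\diag(s_1,\dots,s_n,I)$ with all $s_i>0$.

\begin{lemma}\label{l:kick}
Fix a kick $\varphi$, a compact subset of $Z$ and $\eps>0$. For all small $\delta$ there are Lipschitz modifications of $f_i=d_ix_i$, supported within $O(\delta)$ of $v_i$, such that a solution arriving with top coordinate $\xi$ in the compact set leaves with top coordinate within $\eps$ of $\varphi(\xi)$. The same holds at the bottom.
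\end{lemma}

\emph{Proof.} Add $\sqrt\delta\,h_i((x_i-v_i)/\delta)$ to $f_i$, with $h_i$ Lipschitz, compactly supported and independent of $\delta$. Put $t=\sqrt\delta\,s$, $X=(x_i-v_i)/\delta$ and $\kappa=v_i\omega^2$. For bounded $s$, the difference between the true solution and the incoming linear solution equals minus the integral of the added terms, up to $O(\delta^{3/2})$. So $\eta$ changes by $O(\sqrt\delta)$, and
\begin{equation}\label{inner}
dX/ds=-\kappa s-h_i(X)+O(\sqrt\delta).
\end{equation}
In the limit $\delta\to0$ these equations decouple. Outside the support of $h_i$ their solutions are parabolas $\theta-\kappa s^2/2$, and the apex $\theta$ is the $i$th top coordinate.

Choose a fine mesh $\theta_0<\dots<\theta_l$ that covers the incoming apexes with a margin. Choose $b$ below all $\theta_j$ and $\varphi_i(\theta_j)$, and let $u(\theta)=\sqrt{2\kappa(\theta-b)}$. Let $h_i$ be piecewise linear, supported in $[b,b+\eps']$, with successive extreme values
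\[
u(\theta_0),\ -u(\varphi_i(\theta_0)),\ u(\theta_1),\ -u(\varphi_i(\theta_1)),\ \dots,\ u(\theta_l).
\]
A solution with apex $(\theta_j+\theta_{j+1})/2$ reaches $b$ when $-\kappa s$ is strictly between $u(\theta_j)$ and $u(\theta_{j+1})$. In a time $O(\eps')$ it passes the maximum $u(\theta_j)$ and the following minimum. It never passes the next maximum, and it cannot recross that minimum before $\kappa s=u(\varphi_i(\theta_j))$. After this moment it leaves the support in a time $O(\sqrt{\eps'})$, since the earlier minima are no deeper. Its outgoing apex is therefore $\varphi_i(\theta_j)+O(\sqrt{\eps'})$.

Solutions of a scalar equation are ordered, so the remaining outgoing apexes lie between these values. It suffices to choose the mesh, then $\eps'$, then $\delta$. \qed

\medskip
Thus, for any kicks $\varphi^{\rm top},\varphi^{\rm bot}$, a fixed iterate of the \emph{model map}
\begin{equation}\label{model}
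M\circ\varphi^{\rm bot}\circ M\circ\varphi^{\rm top}
\end{equation}
is approximated, uniformly on compact sets, by iterates of true return maps. The model repeats the same two kicks at every turn. Long periodic orbits remove this restriction.

A \emph{cycle} is a periodic sequence $(\xi_k,\xi_k^+)$, indexed by the successive kicks, in which $\xi_k^+$ differs from $\xi_k$ only in its $x$-part and $\xi_{k+1}$ is the image of $\xi_k^+$ under the linear step. Two indices have the same \emph{type} if both are top or both are bottom. The cycle is \emph{ordered} if
\[
\operatorname{sgn}(x_{i,k}-x_{i,l})=\operatorname{sgn}(x^+_{i,k}-x^+_{i,l})
\]
for all $i$ and all $k,l$ of the same type. It \emph{separates} capacitor $i$ if the values $x_{i,k}$ at indices of the same type are distinct within a period.

\begin{lemma}\label{l:cycle}
Suppose an ordered cycle separates all capacitors, and assign an arbitrary kick $\psi_k$ to each index of a period. Then the composition of the $\psi_k$ with the linear steps coincides on $B^m$ with an iterate of a model map, in suitable affine coordinates.
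\end{lemma}

\emph{Proof.} For the kick $\varphi$ of the type of $k$, put $\varphi_i(x_{i,k}+\rho s)=x^+_{i,k}+\rho\psi_{k,i}(s)$, with $s$ in a large bounded interval. For small $\rho$ these pieces are disjoint and correctly ordered, so they extend to kicks. Use the coordinates $(\xi-\xi_0)/\rho$. \qed

\subsection{Auxiliary Lemmas}

Write $\GL$ for the real $m\times m$ matrices of positive determinant, and $E_i=e_ie_i^\top$. The first lemma is a standard splitting argument, used for instance in the approximation theory of deep networks \cite{LLS}.

\begin{lemma}\label{l:ridge}
For $m\ge2$, a smooth orientation-preserving diffeomorphism of $\R^m$ is a uniform limit on $B^m$ of finite compositions of kicks and elements of $\GL$.
\end{lemma}

\emph{Proof.} The map is isotopic to the identity, so on $B^m$ it is the time-one map of a smooth time-dependent vector field. On a large ball, approximate this field by one that is piecewise constant in time and a trigonometric polynomial in space. The latter is a sum of fields $w\sin(\ell^\top\xi+c)$, and after a perturbation $\ell^\top w\ne0$. Its flow is approximated by compositions of the Euler steps $\xi\mapsto\xi+\tau w\sin(\ell^\top\xi+c)$. For small $\tau$, each step is conjugate by an element of $\GL$ to a kick in the first coordinate. \qed

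\begin{lemma}\label{l:lie}
A Lie algebra $\mathfrak g$ of real $m\times m$ matrices that contains $E_1$ and acts irreducibly on $\R^m$ contains all matrices.
\end{lemma}

\emph{Proof.} Decompose $\mathfrak g$ into eigenspaces of $[E_1,\cdot]$. This shows that $\mathfrak g$ contains, with each matrix, the off-diagonal part of its first column, that of its first row, and the block-diagonal remainder. Let $U=\{u\perp e_1:ue_1^\top\in\mathfrak g\}$. All three kinds of matrices preserve $\R e_1\oplus U$; for the third kind, take the commutator with $ue_1^\top$. Hence $U=e_1^\perp$. The same argument applies to $\mathfrak g^\top$. The matrices $E_1$, $e_je_1^\top$ and $e_1e_j^\top$ generate all matrices. \qed

\begin{lemma}\label{l:count}
Let $K$ be a symmetric $l\times l$ matrix and $O$ a matrix with $l$ columns. Suppose that for no nonempty index set $I$ do the block $K_{I^c,I}$ and the columns $O_I$ both vanish. Then, for an open dense cone of positive diagonal matrices $\Delta$, the equations $Ku=\lambda\Delta u$, $Ou=0$ have no solution with $\lambda\ne0$ and $u\ne0$.
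\end{lemma}

\emph{Proof.} We may take $\lambda$ and $u$ real. A solution $u$ with support $I$ satisfies a fixed nontrivial linear equation, so its direction depends on at most $|I|-2$ parameters. This direction determines the entries of $\lambda\Delta$ in $I$. The exceptional matrices $\lambda\Delta$ thus form a semialgebraic set of dimension at most $l-2$, and the exceptional $\Delta$ form one of dimension at most $l-1$. \qed

\section{Proofs of the Main Results}
\label{s:proofs}

\subsection{Clusters with at Least Two Inductors}

Let $n'\ge2$, so that the variable $\eta$ is present. The next lemma is proved in Appendix~A.

\begin{lemma}\label{l:reg}
After an arbitrarily small change of the inductances and capacitances, $\omega$ and $v$ can be chosen so that:

1) $v$ has no zero entry;

2) $M_{ii}\ne0$ for $i=1,\dots,n$;

3) $1$ is a simple eigenvalue of $M$, and no complex eigenvector of $M$ has $x=0$.

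\noindent No change is needed if $n=1$ and $A(sI+R)^{-1}A^\top$ has $n'$ distinct poles.
\end{lemma}

Call capacitors $i,j$ \emph{neighbors} if $(M^k)_{ij}\neq0$ for some $k\ge1$. By (\ref{rec}) this relation is symmetric.

\begin{lemma}\label{l:irr}
The neighbor graph is connected, and the matrices $M^kE_iM^{-k}$, with $i\le n$ and $k\in\mathbb Z$, act irreducibly on $Z$.
\end{lemma}

\emph{Proof.} For a set $I$ of capacitors let $Z_I=\operatorname{span}\{M^ke_i:i\in I,\,k\ge1\}$. By Cayley--Hamilton, $Z_I$ contains $M^ke_i$ for all $k\in\mathbb Z$. When $I$ contains all capacitors, the $\Lambda$-orthogonal complement of $Z_I$ is $M$-invariant and lies in $\{x=0\}$, so $Z_I=Z$ by 3).

Suppose $I$ is a nonempty proper set with no neighbor outside it. Then $Z$ is the $\Lambda$-orthogonal direct sum of $Z_I$ and $Z_{I^c}$. The simple eigenvector $\Pi z(0)$ lies in one summand, so $v$ has a zero entry. This contradicts 1).

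Now let $V\ne0$ be invariant under all $M^kE_iM^{-k}$. By 3), one of these matrices is nonzero on $V$, so $V$ contains some $M^ke_i$. Applying $M^{k-1}E_iM^{1-k}$ gives $M_{ii}M^{k-1}e_i$. By 2), induction and Cayley--Hamilton, $V\supset Z_{\{i\}}$. Then $V$ contains $e_j$ for each neighbor $j$ of $i$, and connectedness gives $V=Z$. \qed

\medskip
The next two lemmas are the core of the proof. Both use the fact that the form $\Lambda$ is indefinite and that kicks rescale only its positive part.

\begin{lemma}\label{l:long}
For every sufficiently large power of two $q$, there is an ordered cycle of period $2q$ that separates all capacitors.
\end{lemma}

\emph{Proof.} Cycles form a vector space, which is invariant under shifts of the index. We repeatedly add a small multiple of a new cycle to an ordered one. Strict inequalities survive, so the sum is ordered if the new cycle satisfies the sign condition on the pairs that were tied.

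By 3), the space $\{x=0\}$ is not $M$-invariant. By (\ref{rec}), some $Me_i$ with $i\le n$ then has nonzero $\eta$-part, say $Me_1$. We first separate capacitor $1$, by induction on $q$. For $q=1$ take the zero cycle.

Suppose we have an ordered cycle of period $2q$ that separates capacitor $1$. Put
\[
S_t=\diag(t,\eps,\dots,\eps,I),\qquad W=M(S_\tau M)^{q-1}.
\]
For $\eps=0$, the vector $We_1$ is a polynomial in $\tau$ with leading coefficient $M_{11}^{q-1}Me_1$. Fix $\tau>0$ so that its $\eta$-part is nonzero. We look for $t>0$ and $\xi$ with
\begin{equation}\label{flip}
S_{1/t}WS_tW\xi=-\xi .
\end{equation}
Since $\Lambda W=W^\top\Lambda$, this says that $\xi$ is in the kernel of the symmetric matrix $W^\top\Lambda S_tW+\Lambda S_{1/t}^{-1}$. With $W\xi=(x',\eta')$, its quadratic form is
\[
\mathcal Q_t(\xi)=t(x_1^2+x_1'^2)+\sum_{i=2}^n(\eps^{-1}x_i^2+\eps x_i'^2)-|\eta|^2-|\eta'|^2 .
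\]
For small $\eps$ and $t$, the choice of $\tau$ makes $\mathcal Q_t$ negative definite on $\{x_2=\dots=x_n=0\}$. It then has at least $n'$ negative eigenvalues. For $t=1/\eps$ it is positive definite on $\{\eta=0\}$, and has at most $n'-1$. So the kernel is not the same for all intermediate $t$. Kernel vectors with $x_1=x_1'=0$ are common to all $t$. Hence (\ref{flip}) has a solution with $(x_1,x_1')\ne0$.

This solution generates a cycle with $\xi_{k+2q}=-\xi_k$ and $x_{1,k}\not\equiv0$. In it, $x^+_{1,k}$ is a positive multiple of $x_{1,k}$, and $x^+_{i,k}=\eps x_{i,k}$ for $i\ge2$. View the old cycle as having period $4q$; the only ties of capacitor $1$ are the pairs $(k,k+2q)$. Add, one after another, small multiples of all shifts of the new cycle. The sum stays ordered and all these ties are broken. This completes the induction.

Finally, suppose capacitor $i$ is separated and $j$ is a neighbor. The $j$th entry of $u(\mu)=(\mu I-M)^{-1}Me_i$ is a nonzero rational function. For large $q$ there is a primitive $2q$th root of unity $\mu$ at which $u$ is finite and this entry is nonzero. Then
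\[
\xi_k=\operatorname{Re}(c\mu^ku(\mu)),\qquad \xi_k^+=\xi_k+\operatorname{Re}(c\mu^k)e_i
\]
is a cycle, and it separates $j$ for generic $c\in\mathbb C$. Its kicks change only capacitor $i$, which has no ties, so a small multiple may be added. Lemma~\ref{l:irr} lets us reach every capacitor in this way. \qed

\medskip
A \emph{word} of length $l$ is a product $MS^{(l-1)}M\cdots S^{(1)}M$, where $l$ is even and the $S^{(k)}$ are slope matrices. Words form a semigroup $\cW\subset\GL$. If $W,W'\in\cW$ and $S$ is a slope matrix, then $W'SW\in\cW$. By (\ref{rec}), $\Lambda W^\top\Lambda$ is the reversed word, so it also lies in $\cW$.

We use the following theorem of San Martin and Tonelli \cite[Sect.~4]{SMT}; see also \cite{DSU}. \emph{If a proper subsemigroup of $\mathrm{SL}(m,\R)$ has nonempty interior, then there are subspaces $U,V$ of dimensions $k$ and $m-k$, with $0<k<m$, such that $WU\cap V=0$ for every $W$ in the semigroup.} In their terms, the invariant control set in a suitable Grassmannian lies in an open Bruhat cell.

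\begin{lemma}\label{l:group}
We have $\cW=\GL$. The identity is a word of every sufficiently large even length.
\end{lemma}

\emph{Proof.} \emph{Interior.} If $W$ has length $l$, then $M^{-l}W$ is the product of the matrices $M^{-k}S^{(k)}M^k$, $k=l-1,\dots,1$. The Zariski closures of these sets of products are irreducible and increase with $l$, so they stabilize. The limit contains $I$ and is invariant under left multiplication by all $M^{-k}SM^k$ with $k$ large. It thus contains the connected group they generate. The Lie algebra of this group contains $M^{-k}E_iM^k$ for large $k$, hence for all $k$ by Cayley--Hamilton. By Lemmas~\ref{l:irr} and~\ref{l:lie} the group is $\GL$. The words of some fixed length therefore form a Zariski dense semialgebraic set, which has interior.

\emph{No pair $U,V$ exists.} Suppose that $WU\cap V=0$ for all $W\in\cW$, with $U,V$ as above. Let $U'$ be the $\Lambda$-orthogonal complement of $V$. Apply the hypothesis to the word $\Lambda W^\top\Lambda\,\diag(tI_n,I)\,W$. It shows that the bilinear form $\diag(tI_n,-I)$ is nondegenerate on $WU\times WU'$, for all $t>0$ and $W\in\cW$.

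The interior of $\cW$ contains a matrix $P$ with real eigenvalues of distinct moduli. To find one, take an interior element with simple eigenvalues whose arguments are rational multiples of $\pi$, raise it to a suitable power, and perturb. After a further perturbation, $P^jU$ and $P^jU'$ both converge to the dominant $k$-dimensional invariant subspace $U_+$ of $P$, and $U_+$ is in general position. In particular it has a simple principal angle $\vartheta\in(0,\pi/2)$ with $\{\eta=0\}$. The determinant of $\diag(tI_n,-I)$ on $U_+\times U_+$ then changes sign at $t=\tan^2\vartheta$. For large $j$, its determinant on $P^jU\times P^jU'$ vanishes at some $t>0$, a contradiction.

By the quoted theorem, every element of $\GL$ has a positive multiple in $\cW$.

\emph{Scalars.} Some $cI$ lies in $\cW$, so $c^2\diag(t,1,\dots,1)\in\cW$ for all $t>0$. Multiply $m$ conjugates of this matrix by signed permutations of determinant $1$, each available up to a fixed factor. This gives $c'tI\in\cW$ with $c'$ independent of $t$. Hence $\cW=\GL$.

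\emph{Lengths.} The half-lengths of the words equal to $I$ form an additive semigroup; let $d$ be their greatest common divisor. Since $\cW$ is a group, half-length modulo $d$ is a well-defined homomorphism $\GL\to\mathbb Z/d\mathbb Z$, and it sends $M^2$ to $1$. It is trivial, because $\GL$ is generated by exponentials, which are $d$th powers. So $d=1$. \qed

\medskip
\emph{Proof of Theorem~\ref{th:univ} for $n'\ge2$.} By Lemmas~\ref{l:ridge} and~\ref{l:group}, $g$ is approximated by a composition of words and kicks. Append a word equal to $I$ so that the total length is a large power of two. By Lemmas~\ref{l:long} and~\ref{l:cycle}, the result is an iterate of a model map in affine coordinates. Lemma~\ref{l:kick} transfers it to the circuit. \qed

\subsection{Clusters with One Inductor and at Least Two Capacitors}

Now $n'=1$ and $m=n\ge2$. Here $R=r$ is a scalar and $A=a$ is a vector with no zero entry. We can take $v=a>0$, $\omega^2=|a|^2-r^2$ and $p=1$. Then $(G+D)v=-rv$, so $v^\perp\times\{0\}$ is $J$-invariant. The matrix $K=M^2$ fixes $v$ and equals $e^{-2T(G+D)}$ on $v^\perp$; it is symmetric and positive definite.

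The form $\Lambda$ is now definite on $Z=\R^n$, so the previous arguments fail. Instead we halt all capacitors briefly at the time $t_1\in(0,T/2)$ when $\dot y=0$, given by $\tan\omega t_1=\omega/r$.

\begin{lemma}\label{l:shear}
For any $w\in v^\perp$ and any kick $\varphi$, the map $(K+wv^\top)\circ\varphi$ is approximated by true return maps, uniformly on compact sets.
\end{lemma}

\emph{Proof.} Use Lemma~\ref{l:kick} at the top and no kick at the bottom. Let $z(t_1)=(x^*,y^*)$. For constants $\kappa_i>0$ put
\[
f_i=-(Gx^*+ay^*)_i+\kappa_i\delta^{2/3}\quad\text{on }[x_i^*-\kappa_i\delta^{4/3},\,x_i^*],
\]
and join this plateau to $d_ix_i$ over intervals of length $\delta^3$. On the way up, the plateau is crossed with speed $2|\dot x_i(t_1)|+o(1)$, so its effect is $O(\delta^{4/3})$.

On the way down, all $x_i$ enter their plateaus within a time $O(\delta)$. At that moment $y=y^*+\delta\beta+o(\delta)$, where $\beta$ is given by the linearized flow. While $x=x^*+O(\delta)$ we have $\dot y=O(\delta)$, so $y$ changes by $o(\delta)$ in a time $O(\delta^{2/3})$. While all $x_i$ are on their plateaus, $x=x^*+O(\delta^{4/3})$ and
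\[
\dot x_i=-\kappa_i\delta^{2/3}-a_i\beta\delta+o(\delta).
\]
The exits therefore also occur within a time $O(\delta)$. During the entry and exit windows the error term is $O(\delta)$, which alters the crossing times by only $O(\delta^{4/3})$. So capacitor $i$ is held for a time $\delta^{2/3}-\delta a_i\beta/\kappa_i+o(\delta)$.

The common delay $\delta^{2/3}$ is a time shift. The remaining effect is a displacement of $x$ by $-\delta\beta k+o(\delta)$, where $k_i=a_i|\dot x_i(t_1)|/\kappa_i$. The component of $k$ along $v$ is tangent to the orbit at $t_1$ and is again a time shift. The component in $v^\perp$ can be prescribed freely through the $\kappa_i$, and the flow maps $v^\perp$ invertibly to itself. Finally, $\beta=v^\top\xi/|a|$ for a solution leaving the top with coordinate $\xi$. The added term is thus $wv^\top\xi$, with $w\in v^\perp$ arbitrary. \qed

\medskip
\emph{Proof of Theorem~\ref{th:univ} for $n'=1$.} For a slope matrix $S$ put $P_w=(K+wv^\top)S$. By Lemma~\ref{l:count} with $O=v^\top$ and $\Delta=S^{-1}$, the pair $(KS,v^\top S)$ is observable for generic $S$ with $\det KS=1$. We have
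\[
\det(\lambda I-P_w)=\det(\lambda I-KS)-v^\top S\operatorname{adj}(\lambda I-KS)\,w .
\]
The last term depends injectively on $w$, by observability. It vanishes at $\lambda=0$ when $w\perp v$, because $Kv=v$. Hence $w\mapsto\det(\lambda I-P_w)$ is an affine bijection from $v^\perp$ onto the real monic polynomials of degree $m$ whose roots have product $1$.

Suppose $P_w$ preserves a proper coordinate subspace, spanned by the $e_i$ with $i\in I\neq\emptyset$. Then $w_j=-K_{ji}/v_i$ for $j\notin I$ and $i\in I$. The $I^c$-block of $P_w$ is thus a fixed matrix times $S_{I^c}$. So $P_w$ has an eigenvalue in a finite set that does not depend on $w$. For generic $S$ this set does not contain $1$.

Fix such an $S$ and a large prime $q_0>2^m$. Choose $w_0$ so that the eigenvalues of $P=P_{w_0}$ are distinct $q_0$th roots of unity outside that finite set. Then $P^{q_0}=I$, and $P$ preserves no nonzero proper coordinate subspace.

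Let $V$ be invariant under all $P^{-k}E_iP^k$. Then each $P^kV$ is a coordinate subspace. There are fewer than $q_0$ such subspaces, so $PV=V$, and $V$ is $0$ or $\R^m$. The products $PS^{(l)}\cdots PS^{(1)}$, with $l$ divisible by $q_0$, form the group generated by the conjugates of slope matrices by powers of $P$. By Lemma~\ref{l:lie} this group is $\GL$. By Lemma~\ref{l:ridge}, $g$ is approximated by some $P\psi_l\cdots P\psi_1$, with kicks $\psi_k$ and $l$ divisible by $q_0$.

Now take a much larger prime $q$, and $w$ close to $w_0$ with $P_w^q=I$. Since $P_w^{q-l}=P_w^{-l}$ is close to $I$, the composition $P_w^{q-l}P_w\psi_l\cdots P_w\psi_1$ has $q$ steps and still approximates $g$.

The sequence $\xi_k=P_w^k\xi_0$, $\xi_k^+=S\xi_k$ is an ordered cycle of period $q$, with top kicks only. As $q$ is prime, it separates capacitor $i$ for generic $\xi_0$ unless $e_i^\top P_w=e_i^\top$. That would give an invariant coordinate subspace, which is impossible for $w$ near $w_0$. Lemmas~\ref{l:cycle} and~\ref{l:shear} complete the proof. \qed

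\subsection{Clusters with Two Elements}

Here the second capacitor serves as a hysteretic switch, as in the generators of \cite{Saito}. We give it many thresholds, so that it measures the amplitude of the oscillation and returns a pulse of prescribed height and length.

\medskip
\emph{Proof of Theorem~\ref{th:pair}.} We may assume that $g$ is smooth and maps $[-2,2]$ into $(-1,1)$. Let $x_1$ belong to the cluster and $x_2$ to the other capacitor. Choose the sign of $x_2$ so that $c=-G_{12}>0$, and absorb $G_{22}$ into $f_2$. Take $v=1$, so that $M=1$. All remaining capacitors are treated as in Sect.~\ref{s:model}. We now write the variables outside the cluster as $\rho\delta\zeta$, with $\rho>0$ small.

At the top use (\ref{inner}) with a function $h_1\le0$ that has one narrow and deep minimum, located below $-1$. The upward passage is almost unaffected, while the downward passage is held until a time independent of $\xi$. So, to any prescribed accuracy, $x_1$ reaches $1+\delta\xi$ and leaves with a constant top coordinate $\xi_*$. We have $\dot x_2=u(t)-f_2(x_2)$, where $u(t)=c\cos\omega t+O(\delta)$. The maximum of $u$ is $c(1+\delta\theta)$, with $\theta=\xi+O(\rho)$.

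The planar matrix $J$ satisfies $J^2=-\omega^2I$ and $J_{11}=r$. Hence a pulse $x_2=\delta h$ on $[0,\tau]$ changes the bottom coordinate by $hk(\tau)$, where
\[
k(\tau)=-c\int_0^\tau(e^{J(T-t)})_{11}dt=c\int_0^\tau\Big(\cos\omega t-\frac r\omega\sin\omega t\Big)dt .
\]
This function first increases, then decreases through $0$ before $\tau=T$. For large $\kappa$, the function $(2+g(\theta))e^{-\kappa(\theta+3)}$ is positive, small and strictly decreasing on $[-2,2]$. It thus equals $k(\tau(\theta))$ for a strictly increasing $\tau(\theta)\in(0,T)$. Put $h(\theta)=\mu e^{\kappa(\theta+3)}$, with $\mu>0$ small.

Take a fine mesh $-2=\theta_0<\dots<\theta_l=2$ and define a piecewise linear $f_2$ as follows. It equals $x_2/\delta^2$ up to a first maximum of height $c(1+\delta\theta_0)$. For $j\ge1$ it has a maximum of height $c(1+\delta\theta_j)$ at $\delta h(\theta_j)$. For $0\le j<l$ it has a minimum of height $c\cos\omega\tau(\theta_j)$ midway between $\delta h(\theta_j)$ and $\delta h(\theta_{j+1})$.

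Let $\theta\in[\theta_j,\theta_{j+1}]$. The input $u$ exceeds maximum $j-1$ by a fixed multiple of $\delta$ for a time of order $\sqrt\delta$, whereas passing the maxima takes a time $O(\delta|\log\delta|)$. So $x_2$ passes minimum $j-1$. It cannot pass maximum $j+2$. It stays between these two points until time $\tau(\theta_{j-1})-o(1)$, and it is back to $O(\delta^2)$ by time $\tau(\theta_{j+1})+o(1)$. Thus $x_2/\delta$ is as close as we like in $L^1$ to a pulse of height $h(\theta)$ on $[0,\tau(\theta)]$, uniformly in $\theta$.

The bottom coordinate is therefore $\xi_*+\mu(2+g(\theta))$, up to an error as small as we like. The bottom kick $s\mapsto(s-\xi_*)/\mu-2$ turns it into $g(\theta)$. The pulse changes $\zeta$ by $O(\mu/\rho)$, while the free motion contracts $\zeta$. Choose $\rho$, then $\mu\ll\rho$, then the meshes and widths, and finally $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor}}

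Let $\nu>1$. An unbalanced cluster either has at least three elements or, by connectedness, satisfies the hypothesis of Theorem~\ref{th:pair}.

Take disjoint closed intervals $I_1,I_2\subset(-\frac12,\frac12)$. Take a smooth $g:\R\to(-1,1)$ that is below $-\frac12$ at one end of each interval and above $\frac12$ at the other. For $m\ge2$ replace $g$ by the diffeomorphism
\[
\xi\mapsto(g(\xi_1)-\eps\xi_2,\ \eps\xi_1,\ \eps\xi_3,\dots,\eps\xi_m)
\]
with $\eps$ small. For a dense set of $(C,L)$ the network realizes this map.

Any arc in $\cC$ that crosses one of the slabs $\{\xi_1\in I_j\}$ then has a subarc in that slab whose image under $F$ crosses both slabs. So every sequence of slabs is the itinerary of an orbit, and $F$ has entropy at least $\log2$ on $\bigcap_kF^k(\cC)$. The flow orbits through this set form the required attracting set. The inequalities used are strict, so they persist under small changes of $(C,L)$. \qed

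\section{Discussion}
\label{s:disc}

\begin{remark}[Comparison with existing results]
The results of \cite{BM,Src} show that balance is sufficient for convergence. Corollary~\ref{cor} shows that, for the networks it covers, no open set of unbalanced element values excludes even chaos for all characteristics. Theorem~\ref{th:univ} is uniform in the target: one network, with $\nu$ as close to $1$ as we like, serves for every $g$.
\end{remark}

\begin{remark}[Exceptional values exist]
One capacitor with two $RL$ branches of equal time constant is a planar system together with a decoupled decaying mode. It is never chaotic. So the small change in Theorem~\ref{th:univ} cannot always be omitted.
\end{remark}

\begin{remark}[Assumption~\ref{a1} is needed]
Let a capacitor with a memristor feed an $RL$ branch and an $RC$ branch without memristor:
\[
\dot x=-f(x)+a(z-y),\qquad\dot y=ax-ry,\qquad\dot z=ax-\lambda z,\qquad\lambda>r .
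\]
The variable $u=z-y$ satisfies $\dot u=-\lambda u-(\lambda-r)y$. In the variables $(x,y,u)$ this is a monotone cyclic feedback system for every $C^1$ function $f$. It obeys the Poincar\'e--Bendixson theorem \cite{MS}, however large $\nu=a/r$ is.
\end{remark}

\begin{remark}[Robustness and limits]
Each approximation persists under small changes of all element values and of $Q_0,\Phi_0$, hence on nearby invariant manifolds. The approximation is in the uniform norm only, and we do not claim that almost every orbit of the trapping region is chaotic. The characteristics have fine structure, and the active conductances $G_0$ are large. Criteria that use a bound on these conductances, such as the one for subclass RLCM$c$ in \cite{Src}, can still give convergence when $\nu>1$.
\end{remark}

\section{Examples}

\subsection{Example 1}

Connect in parallel a capacitor $C$, a flux-controlled memristor, an active resistor, and $m\ge2$ series branches $(R_k,L_k)$ with $R_k>0$ and distinct time constants. Then $\nu^2=C^{-1}\sum_kL_k/R_k^2$. If $\sum_kL_k/R_k^2\le C$, bounded solutions converge to the set of EPs for every memristor. Otherwise Theorem~\ref{th:univ} applies with no change of values, and this circuit of order $m+1$ is universal in dimension $m$.

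\subsection{Example 2}

In the first network simulated in \cite{Src}, the elements $C_1=0.1$ and $L_1=1.5k_L$, with series resistance $0.5$, form a cluster, and $\nu=\sqrt{60k_L}$. Since $(H_{\alpha\alpha})_{12}\ne0$, Theorem~\ref{th:pair} applies. The network is convergent for all characteristics when $k_L\le1/60$, and chaotic for some characteristics for every $k_L>1/60$.

The second network of \cite{Src} is a single cluster with five elements. For a dense set of unbalanced element values it is universal in dimension $4$.

\section{Conclusion}
\label{s:concl}

We have studied connected RLCM networks with lossy inductors, a memristor across each capacitor and at least three reactive elements. Apart from a nowhere dense set of element values, the Brayton--Moser bound separates the networks that always converge from those that can be made chaotic. An unbalanced cluster of $m+1\ge3$ elements supports, for a dense set of values, arbitrary orientation-preserving dynamics in dimension $m$, up to a small uniform error. It remains open whether the approximation can be made in $C^1$, and whether resistively coupled clusters together reach the full dimension $n_C+n_L-1$.

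\section*{Appendix A}

\emph{Proof of Lemma~\ref{l:reg}.} \emph{Choice of $L$.} Let $K=H_{\beta\beta}+\diag(\gamma)$, restricted to the cluster. Since the cluster is connected, Lemma~\ref{l:count} applies with $O=H_{\alpha\beta}$ and $\Delta=L$. For generic $L$, no eigenvector of $R$ lies in $\ker A$, so no eigenvector of $J$ has $x=0$. For $n=1$ this property says that $A(sI+R)^{-1}A^\top$ has $n'$ distinct poles.

Expand $H_{\alpha\beta}(sL+K)^{-1}H_{\alpha\beta}^\top$ in the variables $(sL_k+K_{kk})^{-1}$. If capacitors $i\ne j$ are joined by a path of inductors, a shortest such path contributes to entry $(i,j)$ a monomial that no other path produces. So for generic $L$ this entry is a nonzero function of $s$. It follows that $\Gamma(\omega)$ is an irreducible matrix for all but finitely many $\omega>0$.

Property 3) now holds whenever
\begin{equation}\label{alias}
\pm\mathrm i\omega\text{ are simple eigenvalues of }J\text{ and all others satisfy }|\operatorname{Im}\lambda|<\omega .
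\end{equation}
Indeed, $\lambda\mapsto e^{\lambda T}$ is then injective on the other eigenvalues and avoids $-1$. The corresponding eigenvectors of $e^{JT}$ are thus eigenvectors of $J$.

\emph{The case $n=1$.} Property 1) is trivial. The eigenvalues of $J$ are the zeros of $Y(s)=s+G+D+A(sI+R)^{-1}A^\top$, whose poles are real with positive residues. Besides $\pm\mathrm i\omega$ there is a zero $\sigma_k$ between any two consecutive poles. This accounts for all $n'+1$ zeros, so (\ref{alias}) holds and $Y'(\sigma_k)<0$. Inverting the Laplace transform $1/Y$ gives
\[
(e^{Jt})_{11}=\alpha\cos\omega t+\beta\sin\omega t-\textstyle\sum_k\rho_ke^{\sigma_kt},\qquad\rho_k>0,\quad\alpha=1+\sum_k\rho_k .
\]
Hence $M_{11}=\alpha+\sum_k\rho_ke^{\sigma_kT}>0$.

\emph{The case $n\ge2$.} Multiply the capacitances by a positive diagonal matrix $c$, keeping the old coordinates. The equation for $v$ becomes $\Gamma(\omega)v=cv$. Move $\omega$ slightly so that $\Gamma(\omega)$ is irreducible, and apply Lemma~\ref{l:count} with $O=e_i^\top$ for each $i$. This gives $c$ near $I$ and a solution $v$ with no zero entry.

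Now regard $(\omega,v)$ as the free parameters. Put $c_i=(\Gamma(\omega)v)_i/v_i$, define $p$ and $D$ as before, and let
\[
J(\omega,v)=\begin{pmatrix}-c^{-1}(G+D)&-c^{-1}A\\A^\top&-R\end{pmatrix}.
\]
For positive $c$ this is diagonally similar to the matrix $J$ of the modified network. It extends holomorphically to the connected set
\[
\Omega=\{(\omega,v)\in\mathbb C\times\mathbb C^n:\ \operatorname{Re}\omega>0,\ (\Gamma(\omega)v)_i\ne0\text{ for all }i\}.
\]
Property 2) says that $(e^{JT})_{ii}\ne0$. Property 3) says that $-1$ is only a double eigenvalue of $e^{JT}$ and that the $x$-rows of the powers of $e^{JT}$ have rank at least $m$. Each of these conditions fails on an analytic subset of $\Omega$. If each holds somewhere in $\Omega$, then all hold at a dense set of real points, and the lemma follows.

For 2), take $\Gamma(\omega)$ irreducible. Then $\Omega$ contains a point with $v_i=0$. There, row $i$ of $J$ is a multiple of $e_i^\top$, so $(e^{JT})_{ii}\ne0$.

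For 3), take $\omega$ large with $\Gamma(\omega)$ irreducible. Take a generic positive $c$ with $c_1$ much smaller than its other entries, so that the two largest singular values of $c^{-1/2}A$ satisfy $s_2\le s_1/2$. Scale $c$ so that the largest eigenvalue of $c^{-1}\Gamma(\omega)$ is $1$. By Lemma~\ref{l:count} its eigenvector gives a point of $\Omega$, and $s_1^2\le\omega^2+\|R\|_2^2$. By Ky Fan's inequality \cite[Prop.~III.5.3]{Bh}, the two largest imaginary parts of eigenvalues of $J$ have sum at most $s_1+s_2$. The second largest is thus at most $3s_1/4<\omega$, which gives (\ref{alias}). \qed

\end{document}
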